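# How Many Samples It Takes to Learn Proximal Operators and MAP Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many clean signals are needed to learn the proximal operator of their negative log-density, that is, the maximum-a-posteriori (MAP) denoiser? Existing guarantees for this task assume infinite data or exact auxiliary denoisers. We determine the minimax mean squared error from $n$ samples, up to constants, in every fixed dimension $d$. For log-concave priors of fixed scale and without any smoothness, it is $n^{-2/(2d+3)}$. If the score is $(\beta-1)$-Hölder with $\beta\in(1,2]$, it is $n^{-2\beta/(5\beta+2d-2)}$. The same rates hold for weakly log-concave priors and, with the error taken in measurement space, for every nonzero linear forward operator. They are attained by a variant of proximal matching in which the matching window is learned and regularized by its log-determinant.

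## Introduction

Plug-and-play reconstruction methods and proximal diffusion models access a prior $p=e^{-V}$ through the proximal operator of $V$. Unlike the score $-\nabla V$, this operator remains well behaved when $V$ has kinks or encodes hard constraints. Since the prior is known only through examples, the operator has to be learned.

Several procedures recover it under idealized conditions. Proximal matching does so for infinite data and vanishing bandwidth [1], and an iterative scheme does so from exact posterior-mean denoisers [2]. The convergence theory of proximal diffusion models in [3] takes exact proximal operators as given. To our knowledge, the underlying statistical question has remained open: *how accurately can any method learn the operator from $n$ samples?*

For a log-concave prior, the proximal operator is the 1-Lipschitz gradient of a convex function. One might therefore expect the rate $n^{-2/(d+4)}$, which is known for Lipschitz scores [4]. We show that this is false for every $d\ge2$. A proximal operator can collapse a fixed fraction of its inputs onto a curve, and very few training samples lie close to that curve.

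| Target | Regularity of $V$ | Minimax mean squared error |
|---|---|---|
| MAP estimator | none, or $V$ Lipschitz | $\asymp n^{-2/(2d+3)}$ |
| MAP estimator | $\nabla V$ is $(\beta-1)$-Hölder | $\asymp n^{-2\beta/(5\beta+2d-2)}$ |
| MAP estimator | $\nabla V$ Lipschitz | $\asymp n^{-2/(d+4)}$ |
| Posterior mean | none | $\le n^{-1+o(1)}$ |

#### Paper Structure and Key Contributions

We first fix the setting, collect some facts about posterior level sets and discuss earlier work. The main part contains two theorems. Theorem 1 bounds the risk of proximal matching with a log-determinant term, with no logarithmic loss. Theorem 2 gives a matching lower bound for all estimators. A two-dimensional example then illustrates the exponent.

## 1 Problem Setting and Assumptions

We consider the linear inverse problem
$$Y=AX+\eta,\qquad X\sim p,\quad \eta\sim\mathcal N(0,I)\ \text{ independent},$$
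where $A\in\mathbb R^{d_Y\times d}$ is known and nonzero. The noise level is absorbed into $A$. A MAP estimator is a choice of
$$x^*(y)\in\arg\min_x\ V(x)+\tfrac12|Ax-y|^2 .$$
Denoising at noise level $\sigma$ is the case $A=I/\sigma$, in which $x^*(y)=\operatorname{prox}_{\sigma^2V}(\sigma y)$.

Fix $\lambda\in[0,1)$, $K\ge1$ and $\beta\in[1,2]$. The class $\mathcal P_\beta$ consists of the densities $p=e^{-V}$, with $V:\mathbb R^d\to(-\infty,\infty]$ lower semicontinuous, that satisfy the following conditions.

- **(P1)** The function $V(x)+\frac\lambda2|Ax|^2$ is convex.
- **(P2)** For some $\mu\in\mathbb R^d$, we have $K^{-1}\mathbf 1\{|x-\mu|\le 1/K\}\le p(x)\le Ke^{-|x-\mu|/K}$.
- **(P3)** If $\beta>1$, then $V\in C^1(\mathbb R^d)$ and $|\nabla V(x)-\nabla V(x')|\le K|x-x'|^{\beta-1}$.

Condition (P1) holds for all log-concave priors, and for $\lambda>0$ it also admits multimodal ones. Condition (P2) fixes the scale. Every log-concave density satisfies it, with $K$ depending only on $d$ and on upper and lower bounds for the eigenvalues of its covariance [5, 6]. The class $\mathcal P_1$ imposes no smoothness. For suitable $K$ it contains, for example, Laplace priors and uniform distributions on convex bodies.

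An estimator $\hat x(\cdot)$ is built from samples $X_1,\dots,X_n\sim p$, independent of each other and of $Y$. Its risk is
$$\mathcal R(\hat x,p)=\mathbb E\,\big|A\big(\hat x(Y)-x^*(Y)\big)\big|^2 .$$
By (P1), $Ax^*(y)$ is unique even if $x^*(y)$ is not. For injective $A$, the risk is equivalent to $\mathbb E|\hat x(Y)-x^*(Y)|^2$. We define the exponent $\alpha\in(0,\frac25]$ by
$$\frac1\alpha=\frac52+\frac{d-1}{\beta}.\tag{1}$$

Positive constants $c,C$ depend only on $d,A,\lambda,K,\beta$ and may change from line to line. We write $|S|$ for the volume of a set and $\mathbb B$ for the closed unit ball.

## 2 Preliminaries

### 2.1 Level Sets of the Posterior

Fix $p\in\mathcal P_\beta$ and $y$. Suppressing the dependence on $y$, put
$$\ell(x)=e^{-|Ax-y|^2/2},\qquad q=p\,\ell,\qquad m=\int q,\qquad M=\max q=q(x^*).$$
The posterior density is $q/m$, and $m(y)$ is a constant multiple of the density $p_Y(y)$ of $Y$. Write $q=Me^{-U}$. By (P1), $U(x)-\frac{1-\lambda}2|Ax|^2$ is convex. Since $U$ attains its minimum $0$ at $x^*$,
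$$U(x)\ge\tfrac{1-\lambda}2|A(x-x^*)|^2.\tag{2}$$
The level sets $S_t=\{U\le t\}$ are convex, and they are compact by (P2).

To measure how atypical $y$ is, let
$$R(y)=1+|y-A\mu|+\mathbb E\big[\,|X-\mu|\ \big|\ Y=y\big].$$
The symbol $\Lambda$ denotes a quantity of the form $CR(y)^C$. It too may change from line to line.

**Lemma 1.**

(a) *For $0<s\le t$, we have $S_t\subset x^*+\frac ts(S_s-x^*)$. Hence $|S_t|\le(t/s)^d|S_s|$, and $t\mapsto|S_t|$ is continuous on $(0,\infty)$.*

(b) *For $0<t\le1$, we have $m\le CMt^{-d}|S_t|$.*

(c) *For $0<t\le1$, we have $|S_t|\ge t^{d/\beta}/\Lambda$ and $|S_t|\ge\operatorname{diam}(S_t)\,t^{(d-1)/\beta}/\Lambda$.*

(d) *We have $m/M\le\Lambda$ and $|Ax^*-y|\le\Lambda$.*

(e) *For every $s\in(0,1)$, the expectation $\mathbb E[\Lambda(Y)\,m(Y)^{-s}]$ is bounded uniformly over $\mathcal P_\beta$.*

*Proof.* Part (a) follows from convexity and $U(x^*)=0$. It gives (b), because
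$$\frac mM=\int_0^\infty e^{-s}|S_s|\,ds\le|S_t|\int_0^\infty e^{-s}\max(1,s/t)^d\,ds .$$

For (c), we show that $S_t$ contains a ball of radius $r=t^{1/\beta}/\Lambda$. Let $\beta=1$. By (P2), $M\le K$, and on the ball $G=\mu+\mathbb B/K$ we have
$$U\le H:=1+2\log K+\tfrac12(R+\|A\|)^2.$$
By convexity, $S_t$ contains $x^*+\frac tH(G-x^*)$. If $\beta>1$, then $\nabla U(x^*)=0$, so $U(x^*+u)\le(K+\|A\|^2)|u|^\beta$ for $|u|\le1$. In both cases the ball exists, which proves the first bound.

Some point of $S_t$ has distance at least $\operatorname{diam}(S_t)/2$ from the center of this ball. Thus $S_t$ contains a cone of that height over a $(d-1)$-dimensional ball of radius $r$. This proves the second bound.

For (d), Markov's inequality shows that the posterior gives mass at least $\frac12$ to $\mu+2R\,\mathbb B$. Its density is at most $M/m$, so $m/M\le CR^d$. The other bound follows from
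$$Ke^{-|Ax^*-y|^2/2}\ge M\ge q(\mu)\ge K^{-1}e^{-R^2/2}.$$

For (e), all moments of $R(Y)$ are bounded by (P2) and Jensen's inequality. By Hölder's inequality, it therefore suffices to bound $\int p_Y^{1-s}$ for every $s\in(0,1)$. With $\phi(y)=(1+|y-A\mu|)^{d_Y+1}$, Hölder's inequality also gives
$$\int p_Y^{1-s}\le\big(\mathbb E\,\phi(Y)^{s/(1-s)}\big)^{1-s}\Big(\int\phi^{-1}\Big)^s ,$$
and both factors are uniformly bounded. ∎

### 2.2 Proximal Matching

Let $k(\xi)\propto(1-|\xi|^2)_+$ be a probability density on $\mathbb B$. A *window* is a pair $\theta=(z,B)$ of a center $z\in\mathbb R^d$ and an invertible $d\times d$ matrix $B$. The push-forward of $k$ under $\xi\mapsto z+B\xi$ has density
$$k_\theta(x)=\frac{k(B^{-1}(x-z))}{|\det B|}.$$

Proximal matching [1] trains a map $y\mapsto z(y)$ by rewarding it when the clean signal lies in a small window around its output. The original method treats denoising, with a Gaussian kernel and a prescribed bandwidth $B=hI$. If the training noise is averaged out and the map is unrestricted, the objective decouples over $y$. One then maximizes $\sum_i\ell(X_i)k_\theta(X_i)$ for each $y$. We normalize this sum as
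$$J_n(\theta)=\frac1{nM}\sum_{i=1}^n\ell(X_i)k_\theta(X_i),\qquad J(\theta)=\mathbb EJ_n(\theta)=\mathbb E_{\xi\sim k}\,e^{-U(z+B\xi)}\in[0,1].$$

A value of $J$ close to one confines the window to a low level set. Let $\gamma=\mathbb P_{\xi\sim k}(\xi_1>\frac12)\in(0,\frac12)$.

**Lemma 2.** *If $0<t\le\gamma/4$ and $1-J(z,B)\le t$, then $z+\frac12B\mathbb B\subset S_{4t/\gamma}$.*

*Proof.* Let $s=4t/\gamma\le1$, and suppose that $z+Bu\notin S_s$ for some $|u|\le\frac12$. The closed convex set $\{\xi:z+B\xi\in S_s\}$ then misses a half-space containing $u$. Since $k$ is radial, this half-space has probability at least $\gamma$. Hence $1-J\ge\gamma(1-e^{-s})\ge\gamma s/2=2t$, a contradiction. ∎

### 2.3 Two Standard Tools

By John's theorem [7], every convex body $S\subset\mathbb R^d$ satisfies $z+B\mathbb B\subset S\subset z+dB\mathbb B$ for some window $(z,B)$. Consequently, with $2S-S=\{2x-x':x,x'\in S\}$,
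$$d^{-d}|S|\le|\mathbb B|\,|\det B|\le|S|,\qquad |2S-S|\le(3d)^d|S| .\tag{3}$$

We also use a deviation bound for the empirical measure $P_n$ of $n$ samples from a law $P$. It combines the entropy bound [8, Theorem 2.6.7], the maximal inequality [9, Corollary 5.1] and Bousquet's form of Talagrand's inequality [10].

**Lemma 3.** *Let $\mathcal F$ be a countable VC-subgraph class with envelope $F\le b$ and $\sup_{f\in\mathcal F}Pf^2\le s^2$. Let $L\ge\max\{1,\log(PF^2/s^2)\}$. For every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_{f\in\mathcal F}|P_nf-Pf|\le C'\Big(s\sqrt{\frac{L+x}n}+b\,\frac{L+x}n\Big),$$
*where $C'$ depends only on the VC index.*

Each function $\ell k_\theta/M$ is a fixed positive function times the positive part of a quadratic polynomial. These functions therefore form a VC-subgraph class whose index depends only on $d$ [8, Lemmas 2.6.15 and 2.6.18]. They are continuous in $\theta$, so every supremum over windows can be restricted to a countable set.

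## 3 Related Work

Three lines of work are close to ours: learned MAP estimators, score estimation and mode estimation.

The matching loss is due to Fang, Buchanan and Sulam [1], who identify its population minimizer in the limit of vanishing bandwidth. Pesme et al. [2] compute the proximal operator of a log-concave prior from posterior-mean denoisers. Heilenkötter [11] studies a weighted log-Jacobian-determinant as a volume-expanding regularizer for point estimation, and obtains MAP estimators from a related divergence term in the large-data limit. We use a term of the first kind, applied to the affine map that defines the window. None of these results gives a rate in the number of samples.

Wibisono, Wu and Yang [4] obtain the rate $n^{-2/(d+4)}$, up to logarithms, for estimating Lipschitz scores of sub-Gaussian densities. Lewis et al. [12] treat log-concave densities on the line. There the score cannot be estimated uniformly consistently without further assumptions, and its rate is $n^{-1/3}$, up to logarithms, for Lipschitz $V$. Our rate for $d=1$ is $n^{-2/5}$, even for discontinuous priors.

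For fixed $y$, we estimate a mode from weighted samples. Window estimators of the mode go back to Chernoff [13]. Known rates, such as those of Tsybakov [14] in several dimensions and of Balabdaoui, Rufibach and Wellner [15] for log-concave densities on the line, assume a smooth peak. Our peaks may be smooth in some unknown directions and sharp in the others. Data-driven ellipsoids appear in Nolan's excess-mass estimator [16], and our criterion can be written as a pseudo-spherical score, as used in robust estimation [17]. The lower bound uses Assouad's method [18] with convexity-preserving perturbations, as is customary for log-concave classes [6].

## 4 Theoretical Results

### 4.1 Upper Bound by Log-Determinant Regularization

A good window should fill a low level set of $U$. If it is much larger it is biased, and if it is much smaller it wastes samples. Since the shape of this set is unknown, we learn $B$ together with $z$ and reward volume.

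Given $y$, define the effective sample size, the regularization weight and a volume floor by
$$N=\sum_{i=1}^n\ell(X_i),\qquad\varepsilon=\min\{\tfrac12,N^{-\alpha}\},\qquad w=\frac1{N\varepsilon^2}.$$
We consider the problem
$$\sup_{\theta=(z,B):\ |\det B|\ge w}\ \ \log\sum_{i=1}^n\ell(X_i)k_\theta(X_i)+\varepsilon\log|\det B| .\tag{4}$$
Let $\hat\theta=(\hat z,\hat B)$ be an admissible window whose value is within $\varepsilon$ of the supremum and whose center lies in the convex hull of the sample. Our estimator is $\hat x(y)=\hat z$.

Such a window exists. The supremum is finite because $\varepsilon<1$, and projecting $z$ onto the hull in the norm $|B^{-1}\cdot|$ cannot decrease the objective. For a measurable choice, take the first suitable element in an enumeration of rational matrices and rational convex combinations of the $X_i$.

**Theorem 1.** *For all $n\ge1$, this estimator satisfies*
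$$\sup_{p\in\mathcal P_\beta}\mathcal R(\hat x,p)\le Cn^{-\alpha}.$$

*Proof.* Fix $p$ and $y$, and let $D=|A(\hat z-x^*)|$. The deterministic counterparts of $N,\varepsilon,w$ are
$$\bar N=nm,\qquad\bar\varepsilon=\bar N^{-\alpha},\qquad\bar w=\frac1{\bar N\bar\varepsilon^2}=\bar\varepsilon^{\,\frac12+\frac{d-1}\beta},$$
where the last equality is (1).

We will prove the following tail bound for a suitable $\Lambda_0=\lceil CR^C\rceil$:
$$\mathbb P\big(D>\Lambda_0\,j_0\sqrt{\bar\varepsilon}\big)\le4e^{-j_0}\qquad\text{for all integers } j_0\text{ with }\ \Lambda_0\le j_0\le\frac1{\Lambda_0\sqrt{\bar\varepsilon}} .\tag{5}$$
Fix such a $j_0$. Its existence implies $\bar\varepsilon\le\Lambda_0^{-4}$. The quantities $C$ and $\Lambda$ in Steps 1–3 do not depend on $\Lambda_0$, which we take sufficiently large compared with them.

**Step 1: a reference window.** Let $\tau$ be the smallest $t\ge\bar\varepsilon$ such that $|S_t|\ge2d^d|\mathbb B|\bar w$. Since $\bar w\le\bar\varepsilon^{\,d/(2\beta)}$, Lemma 1(a,c) shows that $\tau$ exists and that $\tau\le\Lambda\sqrt{\bar\varepsilon}$. In particular,
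$$j_0\tau\le\gamma/4 .\tag{6}$$
We claim that
$$|A(x-x^*)|\le\Lambda\sqrt{\bar\varepsilon}\qquad\text{for all }x\in S_\tau .\tag{7}$$
If $\tau=\bar\varepsilon$, this follows from (2). If $\tau>\bar\varepsilon$, continuity gives $|S_\tau|=2d^d|\mathbb B|\bar w$. Lemma 1(c) then yields
$$\operatorname{diam}(S_\tau)\le\Lambda\,\bar w\,\bar\varepsilon^{-(d-1)/\beta}=\Lambda\sqrt{\bar\varepsilon},$$
which proves the claim.

Let $\theta_0=(z_0,B_0)$ be the window that John's theorem provides for $S_\tau$. By (3),
$$|\det B_0|\ge2\bar w,\qquad|S_\tau|\le C|\det B_0|,\qquad J(\theta_0)\ge e^{-\tau}\ge1-\tau .$$

**Step 2: local deviations.** For integers $j\ge1$, let
$$w_j=\max\{\bar w/2,\ e^{-j}|\det B_0|\},\qquad\Theta_j=\{\theta:\ 1-J(\theta)\le j\tau,\ \ |\det B|\ge w_j\},$$
and put $\Delta_j=\sup_{\Theta_j}|J_n-J|$. The sets $\Theta_j$ increase with $j$ and contain $\theta_0$. Their union consists of all windows with $|\det B|\ge\bar w/2$.

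All kernels $k_\theta$ with $\theta\in\Theta_j$ are supported in a common set $\Omega_j$ that satisfies
$$\int_{\Omega_j}q\le CMj^d|S_\tau| .\tag{8}$$
If $j\tau\le\gamma/4$, take $\Omega_j=2S-S$ with $S=S_{4j\tau/\gamma}$. It contains the supports by Lemma 2, because $z+Bu=2(z+Bu/2)-z$. Inequality (8) follows from (3) and Lemma 1(a). If $j\tau>\gamma/4$, take $\Omega_j=\mathbb R^d$ and use Lemma 1(b) with $t=\tau$.

We apply Lemma 3 to the functions $f_\theta=\ell k_\theta/M$ with $\theta\in\Theta_j$. Put $b=k(0)/(Mw_j)$. Then $F=b\,\ell\,\mathbf 1_{\Omega_j}\le b$ is an envelope, and $Pf_\theta^2\le bJ(\theta)\le b$, so we may take $s^2=b$. By (8) and Lemma 1(d),
$$\frac{PF^2}{s^2}\le\frac{Cj^d|S_\tau|}{w_j}\le Cj^de^j,\qquad\frac bn\le\frac C{nM\bar w}=C\bar\varepsilon^2\,\frac mM\le\Lambda\bar\varepsilon^2 .$$
Taking $L=Cj$ and $x=j$, we obtain
$$\Delta_j\le\Lambda\big(\bar\varepsilon\sqrt j+\bar\varepsilon^2j\big)$$
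with probability at least $1-e^{-j}$. For $j\ge\Lambda_0$, the right side is at most $\bar\varepsilon j/100$.

The variable $N$ is a sum of independent $[0,1]$-valued terms and has mean $\bar N$. By Chernoff's bound, it lies outside $[\bar N/2,2\bar N]$ with probability at most $2e^{-\bar N/8}\le2e^{-j_0}$. Hence, with probability at least $1-4e^{-j_0}$,
$$\frac N{\bar N},\ \frac\varepsilon{\bar\varepsilon},\ \frac w{\bar w}\in\big[\tfrac12,2\big]\qquad\text{and}\qquad\Delta_j\le\frac{\bar\varepsilon j}{100}\ \text{ for all }j\ge j_0 .\tag{9}$$

**Step 3: the log-determinant localizes the maximizer.** Assume (9). Then $\theta_0$ is admissible in (4), and $|\det\hat B|\ge\bar w/2$. Let $j$ be the smallest integer with $\hat\theta\in\Theta_j$. We suppose that $j>j_0$ and derive a contradiction. Set
$$t=1-J(\hat\theta)\ge0,\qquad u=\log\frac{|\det\hat B|}{|\det B_0|},\qquad a=\tau+\frac{\bar\varepsilon j_0}{100}.$$
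We have $J_n(\theta_0)\ge1-a$, and $a\le\frac12$ by (6). Near-optimality in (4) therefore gives
$$\log J_n(\hat\theta)+\varepsilon u\ \ge\ \log(1-a)-\varepsilon\ \ge\ -2a-\varepsilon .\tag{10}$$

We first show that
$$u\le C\log(2j).\tag{11}$$
If $j\tau\le\gamma/4$, Lemmas 2 and 1(a) give $|\det\hat B|\le Cj^d|S_\tau|\le Cj^d|\det B_0|$. If $j\tau>\gamma/4$, then (8) with $\Omega_j=\mathbb R^d$ gives
$$J_n(\hat\theta)\le\frac{k(0)N}{nM|\det\hat B|}\le\frac{Cm}{M|\det\hat B|}\le Cj^de^{-u}.$$
Inserting this into (10) yields $(1-\varepsilon)u\le C\log(2j)$. Since $\varepsilon\le\frac12$, (11) holds in both cases.

Next, insert $\log J_n(\hat\theta)\le J_n(\hat\theta)-1\le-t+\Delta_j$ into (10). Using $\varepsilon\le2\bar\varepsilon\le2\tau$, we find
$$t-\varepsilon u\le4\tau+0.03\,\bar\varepsilon j .\tag{12}$$
Because $\hat\theta\notin\Theta_{j-1}$, one of the following cases occurs.

- *Case $t>(j-1)\tau$.* Then (11) and (12) give $j-1<C\log(2j)+4+0.03j$.
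- *Case $u<-(j-1)$ and $\tau=\bar\varepsilon$.* Then (12) and $\varepsilon\ge\bar\varepsilon/2$ give $(j-1)/2<4+0.03j$.
- *Case $u<-(j-1)$ and $\tau>\bar\varepsilon$.* Then $|\det B_0|\le|S_\tau|/|\mathbb B|=2d^d\bar w$. Since $|\det\hat B|\ge\bar w/2$, we get $j-1<\log(4d^d)$.

Each case forces $j\le C$, which contradicts $j>\Lambda_0$. Thus $\hat\theta\in\Theta_{j_0}$. By (6), Lemma 2 and Lemma 1(a),
$$\hat z\in S_{4j_0\tau/\gamma}\subset x^*+\frac{4j_0}\gamma(S_\tau-x^*).$$
Together with (7), this proves (5).

**Step 4: integration.** We construct an event $G$ such that
$$\mathbb E[D^2\mathbf 1_G]\le\Lambda\bar N^{-\alpha},\qquad\mathbb P(G^c)\le\Lambda/\bar N .\tag{13}$$
Let $j_1=\lfloor\bar N^{\alpha/2}/\Lambda_0\rfloor$. If $j_1<\Lambda_0$, then $\bar N\le\Lambda$, and we take $G=\emptyset$. Otherwise take $G=\{D\le\Lambda_0j_1\sqrt{\bar\varepsilon}\}$. By (5),
$$\mathbb E[D^2\mathbf 1_G]\le\Lambda_0^2\bar\varepsilon\Big(\Lambda_0^2+4\sum_{j\ge1}(j+1)^2e^{-j}\Big),\qquad\mathbb P(G^c)\le4e^{-j_1}\le C(j_1+1)^{-2/\alpha}.$$
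These two bounds give (13).

Since $\hat z$ lies in the convex hull of the sample, Lemma 1(d) gives $D\le\Lambda+\|A\|\max_i|X_i-\mu|$. Hence $\mathbb ED^8\le\Lambda n$ by (P2). Applying Hölder's inequality on $G^c$, we obtain
$$\mathbb ED^2\le\Lambda\bar N^{-\alpha}+\Lambda n^{1/4}\bar N^{-3/4}=\Lambda\big(n^{-\alpha}m^{-\alpha}+n^{-1/2}m^{-3/4}\big).\tag{14}$$
We integrate over $y$ using Lemma 1(e). Since $\alpha<\frac12$, the theorem follows. ∎

The role of the regularizer is visible in (12). Searching over windows that are $e^{j}$ times too small produces spurious gains of order $\varepsilon\sqrt j$, but the log-determinant term charges $\varepsilon j$ for them. This is why no logarithm appears. The estimator uses neither $K$, $\lambda$ nor $\mu$, and the choice $\beta=1$ is valid for every prior satisfying (P1) and (P2).

### 4.2 Lower Bound by Thin Ridges

We now construct priors whose MAP estimator sends a fixed fraction of all measurements into very thin boxes. Perturbations inside these boxes are hard to detect, yet they move the MAP estimate.

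**Theorem 2.** *There is $K_0=K_0(d)$ such that, for $K\ge K_0$ and all $n\ge1$,*
$$\inf_{\hat x}\sup_{p\in\mathcal P_\beta}\mathcal R(\hat x,p)\ge cn^{-\alpha}.$$
*The bound already holds over the log-concave members of $\mathcal P_\beta$ with $K_0$-Lipschitz $V$.*

*Proof.* Let $\rho\ge1$ be the rank of $A$. After rotating both spaces, we may assume that $(Ax)_i=a_ix_i$ with $a_i>0$ for $i\le\rho$, and $(Ax)_i=0$ for $i>\rho$.

**Step 1: the base potential.** Let $\delta\in(0,1]$ be chosen below, and put
$$r=\delta^{1/\beta},\qquad r_1=\sqrt\delta,\qquad r_i=r\ \ (2\le i\le d),\qquad s_i=\delta/r_i .$$
Then $r\le r_i\le s_i\le1$. Let $Z_i=\{\nu\in\mathbb Z:|\nu|s_i\le1\}$, so that $1\le s_i\,\#Z_i\le3$. The intervals
$$I_{i,\nu}=(\nu s_i-r_i/2,\ \nu s_i+r_i/2),\qquad\nu\in Z_i,$$
are disjoint.

Let $\psi_i$ be the even, convex $C^1$ function with $\psi_i(0)=0$ whose second derivative is $\delta/r_i^2$ on these intervals and zero almost everywhere else. Its slope increases by $s_i$ across each interval. Therefore
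$$|\psi_i'|\le\tfrac32,\qquad\tfrac12|t|-\tfrac34\le\psi_i(t)\le\tfrac32|t| .\tag{15}$$
For $i\ge2$ and $h=|t-t'|>0$,
$$|\psi_i'(t)-\psi_i'(t')|\le\min\{r^{\beta-2}h,\ h+2r^{\beta-1},\ 3\}\le3h^{\beta-1},$$
as one sees by treating $h\le r$, $r<h\le1$ and $h>1$ separately. For $i=1$, the difference is at most $\min\{h,3\}\le3h^{\beta-1}$.

**Step 2: the perturbations.** Fix $g\in C_c^\infty((-\frac12,\frac12)^d)$ with $g(\xi)=\xi_1$ on $[-\frac14,\frac14]^d$. Choose $\kappa\in(0,\frac1{16}]$ with $\kappa\sup\|\nabla^2g\|\le\frac12$.

Let $\mathcal Z$ be the set of $\nu\in\prod_{i\le d}Z_i$ with $\nu_i=0$ for $i>\rho$. For $\nu\in\mathcal Z$, put $Q_\nu=\prod_iI_{i,\nu_i}$ and $g_\nu(x)=g\big(((x_i-\nu_is_i)/r_i)_{i\le d}\big)$. For $\omega\in\{0,1\}^{\mathcal Z}$, define
$$W_\omega(x)=\sum_{i=1}^d\psi_i(x_i)+\kappa\delta\sum_{\nu\in\mathcal Z}\omega_\nu g_\nu(x),\qquad p_\omega\propto e^{-W_\omega}.$$

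The gradient of $W_\omega$ is Lipschitz. In the rescaled coordinates of $Q_\nu$, its Hessian is $\delta(I+\kappa\omega_\nu\nabla^2g)\succ0$. Outside the boxes, its Hessian agrees almost everywhere with that of $\sum_i\psi_i$. Hence $W_\omega$ is convex.

Up to factors depending only on $d$, the perturbation is bounded by $\delta$, its gradient by $r^{\beta-1}$ and its Hessian by $r^{\beta-2}$. Its gradient is therefore bounded and $(\beta-1)$-Hölder, uniformly in $\delta$. Together with Step 1, this shows that $W_\omega$ is $K_0$-Lipschitz and that $p_\omega$ satisfies (P1)–(P3) with $\mu=0$, for a suitable $K_0(d)$.

Suppose that $\omega$ and $\omega'$ differ only at $\nu$. Then
$$\|e^{-W_\omega/2}-e^{-W_{\omega'}/2}\|_2^2\le C\delta^2|Q_\nu|=C\delta^{1/\alpha}.$$
By (15), the $L^2$ norms of both functions are bounded below, so normalizing them increases this distance by at most a constant factor. The squared Hellinger distance between $p_\omega$ and $p_{\omega'}$ is thus at most $C\delta^{1/\alpha}$. We choose $\delta=(c/n)^\alpha$ with $c$ small. Subadditivity of the squared Hellinger distance then gives
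$$\operatorname{TV}(p_\omega^{\otimes n},p_{\omega'}^{\otimes n})\le\tfrac12 .\tag{16}$$

**Step 3: the MAP estimators.** Let $\mathcal Y_\nu$ be the set of all $y$ such that $|y_i|\le1$ for $i>\rho$ and, for each $i\le\rho$,
$$y_i=a_it_i+\psi_i'(t_i)/a_i\quad\text{for some }t_i\text{ with }|t_i-\nu_is_i|\le r_i/8 .$$
The maps $t_i\mapsto y_i$ are strictly increasing, so the sets $\mathcal Y_\nu$ are disjoint boxes. They lie in a bounded set that does not depend on $\delta$. On that set, (P2) gives $p_Y\ge c$ for every $p_\omega$. For $i\le\rho$, the $i$-th side of $\mathcal Y_\nu$ has length at least $s_i/(4a_i)$. Hence
$$\sum_{\nu\in\mathcal Z}|\mathcal Y_\nu|\ge\prod_{i\le\rho}\frac{s_i\,\#Z_i}{4a_i}\ge c .\tag{17}$$

For $y\in\mathcal Y_\nu$, complete $(t_i)_{i\le\rho}$ with zeros to a vector $t\in\mathbb R^d$, and put
$$x^*_\omega(y)=t-\omega_\nu\frac{\kappa\sqrt\delta}{1+a_1^2}\,e_1 .\tag{18}$$
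In the rescaled coordinates of $Q_\nu$, this point lies in $(-\frac14,\frac14)^d$, where $g(\xi)=\xi_1$. The first partial derivative of $W_\omega(x)+\frac12|Ax-y|^2$ at this point is
$$(1+a_1^2)(x_1-t_1)+\kappa\omega_\nu\sqrt\delta=0 .$$
The other partial derivatives vanish by the definition of $t$ and because $\psi_i'(0)=0$. By convexity, (18) is a MAP estimate for $p_\omega$.

**Step 4: averaging.** Let $\hat x$ be any estimator. Let $\omega,\omega'$ differ only at $\nu$, and let $y\in\mathcal Y_\nu$. Integrating the inequality $(v-a)^2+(v-a')^2\ge\frac12(a-a')^2$ against the minimum of the two sample densities, and using (16) and (18), gives
$$\mathbb E_\omega\big(\hat x_1(y)-x^*_{\omega,1}(y)\big)^2+\mathbb E_{\omega'}\big(\hat x_1(y)-x^*_{\omega',1}(y)\big)^2\ge\frac{\kappa^2\delta}{4(1+a_1^2)^2}.$$
On the other hand,
$$\mathcal R(\hat x,p_\omega)\ge c\sum_{\nu\in\mathcal Z}\int_{\mathcal Y_\nu}\mathbb E_\omega\big(\hat x_1(y)-x^*_{\omega,1}(y)\big)^2\,dy .$$
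Averaging over $\omega$ and using (17), we conclude that $\max_\omega\mathcal R(\hat x,p_\omega)\ge c\delta\ge cn^{-\alpha}$. ∎

The exponent does not depend on the rank of $A$. Even a single scalar measurement has the same rate as denoising. For denoising, the two theorems answer the question from the introduction.

**Corollary 1.** *Fix $d$, a noise level $\sigma>0$ and $K\ge K_0(d)$. As $\zeta\to0$, the number of samples needed to learn $\operatorname{prox}_{\sigma^2V}$ to root mean squared error $\zeta$ on noisy data is $\Theta(\zeta^{-(2d+3)})$ over $\mathcal P_1$. Over $\mathcal P_2$, it is $\Theta(\zeta^{-(d+4)})$.*

**Remark 1 (exact proximal maps).** Splitting algorithms often require the learned map itself to be a proximal operator. Let $A=I$ and $\lambda=0$, and fix a ball $\Omega$ containing $\mu$. On $\Omega$, $m$ is bounded below and $R$ is bounded above, so (14) is $O(n^{-\alpha})$ uniformly.

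The proximal maps of convex functions are exactly the nonexpansive gradients of convex functions [19]. Their restrictions form a convex subset of $L^2(\Omega)$, which is closed by the Arzelà–Ascoli theorem. Projecting $\hat x$ onto this set cannot increase its distance to $\operatorname{prox}_V$. We thus obtain an exact proximal operator with expected squared $L^2(\Omega)$ error $O(n^{-\alpha})$.

**Remark 2 (the posterior mean).** The posterior mean $\bar x(y)$ is much easier to learn. Consider $\tilde x(y)=N^{-1}\sum_i\ell(X_i)X_i$, and let $v(y)$ be the trace of the posterior covariance. Put $G=\{N\ge\bar N/2\}$ if $\bar N\ge1$, and $G=\emptyset$ otherwise.

The vectors $\ell(X_i)(X_i-\bar x)$ are centered and have second moment at most $mv$. Hence, for every $s\in(0,1)$,
$$\mathbb E\big[|\tilde x-\bar x|^2\mathbf 1_G\big]\le4v\bar N^{-s}.$$
Chebyshev's inequality gives $\mathbb P(G^c)\le4/\bar N$. By Hölder's inequality with exponent $h>1$, the contribution of $G^c$ is at most $C_h\Lambda n^{1/h}\bar N^{-1+1/h}$. Since $v(Y)$ has bounded moments, integrating as in Lemma 1(e) shows that the mean squared error is $O(n^{-s})$ for every $s<1$, uniformly over $\mathcal P_1$.

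## 5 A Two-Dimensional Example

The following calculation is only an illustration and is not used in the proofs. Let $A=I$ and $V(x)=\frac12x_1^2+|x_2|+\text{const}$. Every measurement in the strip $|y_2|<1$ is mapped to the point $(y_1/2,0)$ on the horizontal axis, and
$$U(x)=(x_1-y_1/2)^2+|x_2|-y_2x_2+\tfrac12x_2^2 .$$

For $|y_2|\le\frac12$, the level set $S_t$ has length of order $\sqrt t$ and width of order $t$. It contains about $nt^{3/2}$ samples. A relative change of size $t$ in the density on this set can move the mode by $\sqrt t$, and it becomes detectable when $nt^{3/2}\cdot t^2\approx1$. This gives the squared error $t\approx n^{-2/7}$ of Theorems 1 and 2.

A round window inside $S_t$ contains only about $nt^2$ samples, which suggests the slower rate $n^{-1/4}$ for a prescribed round window. We do not prove a lower bound for that particular method.

## Conclusion

We have determined the minimax rate for learning proximal operators and MAP estimators of log-concave and weakly log-concave priors from clean samples. No smoothness is needed for a polynomial rate. In high dimension, however, kinks nearly double the exponent of the sample complexity, from $d+4$ to $2d+3$. Proximal matching attains the optimal rate once its window is learned with a log-determinant term.

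The results are statistical and concern fixed dimension and noise level. Problem (4) is nonconvex, and we have not analyzed its solution by gradient methods or neural networks. The sharp dependence on a vanishing noise level and adaptation to an unknown $\beta$ also remain open.
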